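# Compact formulations for the pessimistic Capacitated Rank Pricing Problem: factor two, and no better unless NP = coNP

Claude

*Autonomous unpublished manuscript*

## Abstract

When products are in limited supply, the revenue of a pricing depends on which customers are served first. The existing formulations of the Capacitated Rank Pricing Problem (CRPP) with envy let the company decide this. We study the pessimistic version proposed by Domínguez, Labbé and Marín, in which prices are evaluated under the worst order of arrival. We give a polynomial-size, single-level mixed-integer linear formulation whose optimal prices earn at least its optimal value in every order. This value is at least one half of the pessimistic optimum, for arbitrary capacities, rankings and reservation prices. We then prove that, unless NP = coNP, no mixed-integer linear maximization problem constructible in polynomial time has an optimal value that approximates the pessimistic optimum within a constant factor below two. We also show that the pessimistic problem is $\Sigma_2^p$-complete, and $\Sigma_2^p$-hard to approximate within some constant, even with one copy of each product.

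*Keywords:* Rank Pricing Problem, Pessimistic Bilevel Programming, Integer Programming, Limited Supply, Hardness of Approximation

## 1 Introduction

A company that posts prices for a limited stock rarely controls who reaches it first. An early customer may take the last cheap unit although he would have paid for an expensive one, and a later customer with a smaller budget then leaves with nothing. The same prices can therefore produce very different revenues.

We study this effect under a ranking-based choice model. In the Rank Pricing Problem (RPP) of Rusmevichientong et al. [16], supply is unlimited and every customer buys the first product on his list that he can afford. Briest and Krysta [4] prove that this problem is hard to approximate in polynomial time. Calvete et al. [5] solve it exactly by integer programming, and Domínguez et al. [7] extend that approach to rankings with ties.

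Domínguez, Labbé and Marín [8] introduce the Capacitated Rank Pricing Problem (CRPP) with envy, where a customer may be denied a product provided that it is sold out. Their formulations are *optimistic*: the company selects the best allocation compatible with its prices. The company also controls the allocation in the limited-supply model of Fernandes and Schouery [10]. The conclusions of [8] propose, as a challenging open direction, the *pessimistic* problem, where the allocation depends on the order of arrival and the company prepares for the worst case. We know of no earlier formulation of this problem with a constant guarantee. Neither the optimistic nor the envy-free model provides one (Example 2.1).

For fixed prices and one copy of each product, the outcomes of the arrival orders are the Pareto optimal matchings of a house allocation problem. Abraham et al. [1] show that finding a smallest one is NP-hard and that their sizes differ by a factor of at most two. No such bound holds for revenues. Asinowski et al. [3] characterize the sets of houses that some order leaves unused. Eden et al. [9] study a max-min problem against the arrival order in which the leader chooses a common ranking and maximizes the size of the matching.

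In this paper we determine how well the pessimistic problem can be modeled by a single mixed-integer linear program (MILP). Let $W^*$ be the optimal worst-case revenue. A *compact formulation* is a polynomial-time algorithm that turns each instance into a maximization MILP with rational data. It has *ratio* $\rho$ if its optimal value $z^*$ always satisfies $W^*/\rho\le z^*\le W^*$. Formulations that overestimate $W^*$, or that err on both sides, reduce to this case by scaling the objective.

**Theorem 1.1.**

*(a) The pessimistic CRPP has a compact formulation with ratio 2. The prices of an optimal solution earn at least $z^*\ge W^*/2$ in every order of arrival.*

*(b) Unless NP = coNP, no compact formulation has a constant ratio smaller than 2.*

We also prove that the problem is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, it has no approximation scheme even for algorithms that may solve polynomially many MILPs (Proposition 2.4). The use of $\Sigma_2^p$-hardness to rule out exact formulations is discussed by Woeginger [18] and by Grüne and Wulf [12].

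Our formulation dualizes a linear relaxation of the adversary's problem. This device is standard in interdiction (Wood [19]), and its guarantee normally comes from the integrality gap of the relaxation, as in Dinitz and Gupta [6]. Here that gap is unbounded. We prove instead that from any pricing one can withdraw products so that the relaxation certifies half of the *original* worst-case revenue. Since withdrawing a product is one of the company's decisions, the relaxation loses at most a factor of two once the prices are optimized.

The same freedom is the main difficulty in part (b), because the company can destroy a gadget of a reduction by withdrawing its cheap products. We overcome it with a hierarchy of markets in which each market can use the products of every lower level.

Section 2 defines the problem and classifies its complexity. Section 3 presents the formulation and Section 4 proves its ratio. Section 5 contains the matching lower bound, and Section 6 concludes.

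## 2 Notation and problem description

We follow the notation of [8]. There is a set $K$ of customers and a set $I$ of products, and product $i$ has $c_i\ge1$ copies. Customer $k$ strictly ranks a set $I^k\subseteq I$ and has a positive reservation price for each of its elements. We write $i\prec_k j$ if he prefers $i$ to $j$, and $K_i=\{k:i\in I^k\}$. The distinct reservation prices for $i$ are $b_i^m$, $m\in M_i$. The set $M_i^k$ contains the indices of those that do not exceed the reservation price of $k$.

A *pricing* is a vector $p\in[0,\infty]^I$. Product $i$ is *withdrawn* if $p_i=\infty$ and *offered* otherwise. Let $A^k=A^k(p)$ be the set of products in $I^k$ that $k$ can afford. An *assignment* gives each customer $k$ at most one product of $A^k$ and respects the capacities. It is a *feasible allocation* if, for all $k$ and $i\in A^k$, either $k$ receives a product $j\preceq_k i$ or $i$ is sold out. These are the allocations admitted in [8].

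Let $W(p)$ be the minimum revenue of a feasible allocation. The pessimistic CRPP asks for
$$W^*=\max_p W(p).$$
Raising $p_i$ to the smallest $b_i^m\ge p_i$, or to $\infty$ if there is none, changes no set $A^k$. Hence we only consider pricings with $p_i\in\{b_i^m:m\in M_i\}\cup\{\infty\}$.

In several constructions, all the customers in $K_i$ share one reservation price for $i$, which we call its *list price*. The company then only decides which products to offer.

**Example 2.1.** *In the three instances below, every product has one copy.*

*(i) Two products have list prices $1$ and $N>1$. One customer ranks the cheap product before the expensive one, and a second customer accepts only the cheap one. The optimistic solution offers both products and earns $N+1$, but it earns $1$ if the first customer arrives first. Withdrawing the cheap product guarantees $N$. Thus optimistic prices can be arbitrarily bad.*

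*(ii) For $j=1,\dots,L$, level $j$ has $2^j$ products of list price $2^{-j}$ and $2^j$ customers. These customers accept the products of levels $j,\dots,L$ and rank cheaper ones first. The optimistic value is $L$. Now fix any offer, let the customers arrive by increasing level, and let $j$ be the smallest level with a sale. Before the first such sale, all cheaper offered products have been taken by fewer than $2^{j+1}$ customers. They yield less than $1$, so $W^*\le2$. Thus the optimistic value can be arbitrarily far from $W^*$.*

*(iii) Two customers want a single product of list price $1$. Every envy-free solution earns $0$, whereas $W^*=1$.*

We need two facts about feasible allocations. For unit capacities they are essentially Lemma 7 and Theorem 4 of Asinowski et al. [3]. The first one connects $W(p)$ with arrival orders, in which each customer in turn buys his best affordable product in stock.

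**Proposition 2.2.** *$W(p)$ is the minimum revenue of $p$ over all orders of arrival.*

*Proof.* Every order produces a feasible allocation. Conversely, fix the number of copies of each product sold in some feasible allocation. Among the feasible allocations with these sales, take one that minimizes the sum of the ranks received, where no purchase has rank $|I|+1$. We build an order that produces it.

Suppose that the customers scheduled so far have bought as prescribed. If some waiting customer would now do as prescribed, schedule him. Otherwise, every waiting customer $k$ would choose a product $f(k)$ that he strictly prefers to his prescribed outcome. This product is sold out in the allocation but is still in stock, so it is allocated to another waiting customer $k'$. The map $k\mapsto k'$ has a cycle. Giving $f(k)$ to each $k$ on the cycle preserves the sales and feasibility and reduces the sum of ranks, a contradiction. $\square$

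The second fact is our tool for bounding $W(p)$ from above. Let $R$ be a set of offered products. An assignment is *$R$-complete* if every customer $k$ with $A^k\not\subseteq R$ receives a product at least as good as his best product in $A^k\setminus R$.

**Proposition 2.3.** *If an $R$-complete assignment sells $s_i$ copies of each offered product $i\notin R$, then*
$$W(p)\le\sum_{i\in R}p_ic_i+\sum_{i\notin R\text{ offered}}p_is_i .$$

*Proof.* As long as some customer can improve by moving to an affordable product that is not sold out, move him. Customers only improve, so the process ends in a feasible allocation and the assignment remains $R$-complete throughout. Every move therefore goes to a product in $R$, and the sales outside $R$ never increase. $\square$

### 2.1 Complexity of the pessimistic CRPP

With unit capacities, the optimistic CRPP is a maximum weight matching problem. Indeed, one prices each matched product at the reservation price of its partner and withdraws the others, so that every offered product sells out. The pessimistic problem is much harder.

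*Name:* Pessimistic CRPP.

*Instance:* A CRPP instance and a number $T$.

*Question:* Is there a pricing $p$ with $W(p)\ge T$?

We use the following theorem of Haviv, Regev and Ta-Shma [13]. There are constants $\Delta$ and $\gamma>0$ such that, given a 3-CNF formula on variables $X\cup Y$ in which each variable occurs at most $\Delta$ times, it is $\Pi_2^p$-hard to distinguish between two cases:

1. Every assignment to $X$ extends to a satisfying assignment.
2. For some assignment to $X$, every extension violates at least a fraction $\gamma$ of the clauses.

**Proposition 2.4.** *The pessimistic CRPP is $\Sigma_2^p$-complete, and there is a $\delta>0$ such that approximating $W^*$ within $1+\delta$ is $\Sigma_2^p$-hard. This holds with unit capacities, lists of length at most three and reservation prices in $\{1,2\}$.*

*Proof.* The question asks whether there is a pricing for which all orders earn at least $T$, so the problem is in $\Sigma_2^p$.

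Take a formula as above with $n$ clauses. We may assume that every variable occurs and that each clause has three literals, possibly repeated. For each variable we create two products of list price $1$, named after its two literals. We add the following products and customers, where a customer is denoted by his ranking. The first two gadgets resemble those of [3].

- For each clause $C$: products $d_C,d'_C$ of list price $2$, and a customer $(d_C,d'_C,\ell)$ for each of its three literals $\ell$.
- For each $y\in Y$: a product $d_y$ of list price $1$, and customers $(d_y,y)$ and $(d_y,\neg y)$.
- For each $x\in X$: a product $h_x$ of list price $2$ and, for each $\ell\in\{x,\neg x\}$, a product $d_\ell$ of list price $1$ and customers $(d_\ell,\ell)$ and $(d_\ell,h_x)$.

Let $\Theta=4|X|+2|Y|+4n$, so that $\Theta\le16n$.

*In case 1, $W^*\le\Theta$.* Fix a pricing. If exactly one of $d_x,d_{\neg x}$ is withdrawn, say $d_\ell$, make $\ell$ true. Set the other variables of $X$ arbitrarily, and extend to a satisfying assignment. We build a set $R$ and an assignment gadget by gadget, ignoring withdrawn products when we add to $R$.

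- Let $x\in X$. If $d_\ell$ is withdrawn and $d_{\neg\ell}$ is offered, add $\ell,h_x,d_{\neg\ell}$ and assign customer $(d_{\neg\ell},\neg\ell)$ to $d_{\neg\ell}$. If both are offered, add $x,\neg x,d_x,d_{\neg x}$ and assign each customer $(d_\ell,h_x)$ to $d_\ell$. If both are withdrawn, add $x,\neg x,h_x$.
- Let $y\in Y$. If $d_y$ is offered, add it and the true literal, and assign the customer of the false literal to $d_y$. Otherwise add both literals.
- In each clause $C$ choose a true literal, which has already been added. If $d_C$ and $d'_C$ are both offered, add them and assign to them the customers of the other two literals. Otherwise add the one that is offered, if any, and the other two literals.

Every unassigned customer can only afford products in $R$. Every assigned customer prefers his product to all affordable products outside $R$. The three kinds of gadget add list prices totalling at most $4$, $2$ and $4$, respectively. Proposition 2.3 gives $W(p)\le\Theta$.

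*In case 2, $W^*\ge\Theta+\gamma n/\Delta$.* Take the given assignment to $X$. Withdraw $d_\ell$ for each of its true literals $\ell$, and offer everything else. In any feasible allocation, all offered products $d$ and $d'$ are sold, and so are all the products $h_x$ and the true literals of $X$. Each gadget of a clause or of a variable in $Y$ has a customer who obtains no product $d$ or $d'$, so one of its literals is sold. The revenue is thus $\Theta+r$, where $r$ is the number of variables with both literals sold.

Extend the assignment to $Y$ by making a sold literal of each variable true. Every violated clause contains a false literal that is sold, and hence one of those $r$ variables. Therefore $r\Delta\ge\gamma n$.

The result follows for any $\delta<\gamma/(16\Delta)$. $\square$

For a given $p$, the condition $W(p)>\Theta$ can be tested with one call to an NP oracle. So no polynomial-time algorithm with access to a MILP solver finds prices within $1+\delta$ of optimal, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

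## 3 Mixed-integer formulation for the pessimistic CRPP

We first fix a pricing $p$. For $k\in K$ and $i\in A^k$, let the variable $y_i^k$ represent the purchase of $i$ by $k$. We set $y_i^k=0$ for the other pairs and write $s_i(y)=\sum_k y_i^k$. Consider the covering problem

$$\mathrm{LP}(p)=\min_{y\ge0}\ \sum_{k\in K}\sum_{i\in A^k}p_iy_i^k \tag{1a}$$
$$\text{s.t.}\quad \sum_{j\in A^k:\,j\preceq_k i}y_j^k+\frac{s_i(y)}{c_i}\ge1\qquad\forall k\in K,\ i\in A^k. \tag{1b}$$

The incidence vector of a feasible allocation satisfies (1b), so $\mathrm{LP}(p)\le W(p)$. The dual problem has a variable $\alpha_i^k\ge0$ for each constraint. It maximizes their sum subject to

$$\sum_{j\in A^k:\,i\preceq_k j}\alpha_j^k+\frac1{c_i}\sum_{k':\,i\in A^{k'}}\alpha_i^{k'}\le p_i\qquad\forall k\in K,\ i\in A^k. \tag{2}$$

We now let the prices vary. As in [8], the binary variable $v_i^m$ equals 1 when product $i$ has price $b_i^m$. Let $B$ be the largest reservation price. The pessimistic capacitated model (PCM) is

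$$\text{(PCM)}\qquad z^*=\max_{v,\alpha,\pi}\ \sum_{k\in K}\sum_{i\in I^k}\alpha_i^k \tag{3a}$$
$$\text{s.t.}\quad\sum_{m\in M_i}v_i^m\le1\qquad\forall i\in I, \tag{3b}$$
$$\alpha_i^k\le\sum_{m\in M_i^k}b_i^mv_i^m\qquad\forall k\in K,\ i\in I^k, \tag{3c}$$
$$\sum_{k\in K_i}\alpha_i^k\le c_i\pi_i\qquad\forall i\in I, \tag{3d}$$
$$\pi_i+\sum_{j\in I^k:\,i\preceq_k j}\alpha_j^k\le 2B-\sum_{m\in M_i^k}(2B-b_i^m)v_i^m\qquad\forall k\in K,\ i\in I^k, \tag{3e}$$
$$v\ \text{binary},\qquad \alpha,\pi\ge0. \tag{3f}$$

By (3b), a product either receives one price or is withdrawn. We read $\alpha_i^k$ as revenue that the company claims from the interest of $k$ in $i$, and $\pi_i$ as a reserve set aside from each sale of $i$. Constraints (3c) allow claims only on affordable products. By (3d), the reserve of a product that sells out covers all the claims on it. By (3e), a customer who buys $i$ pays for its reserve and for his claims on $i$ and on all worse products. The affordable products that he prefers are sold out, so every claim is paid in every feasible allocation.

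The only integer variables of (PCM) are the price variables. There are $O(|I|+\sum_k|I^k|)$ continuous variables and constraints.

**Proposition 3.1.** *If $v$ is fixed and encodes the pricing $p$, the optimal value of* (PCM) *is $\mathrm{LP}(p)$. Consequently $z^*=\max_p\mathrm{LP}(p)$.*

*Proof.* Let $(\alpha,\pi)$ be feasible. By (3c), $\alpha_i^k=0$ unless $i\in A^k$. For $i\in A^k$, the right-hand side of (3e) is $p_i$, so (3d) and (3e) imply (2).

Conversely, extend a solution of (2) by zeros and put $\pi_i=\sum_k\alpha_i^k/c_i$. Then (3c) and (3d) hold, and so does (3e) when $i\in A^k$. Let $i\notin A^k$, so that the right-hand side of (3e) is $2B$. If nobody can afford $i$ then $\pi_i=0$, and otherwise $\pi_i\le p_i\le B$ by (2). The sum in (3e) is either zero or at most $B$, by (2) applied to the first product of $A^k$ ranked after $i$. Hence (3e) holds, and linear programming duality completes the proof. $\square$

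## 4 Approximation guarantee of formulation (PCM)

The bound $\mathrm{LP}(p)$ can be very weak at a given pricing, even if the capacity and unit-demand constraints are added to (1).

**Example 4.1.** *Let $n\ge2$. Product $0$ has $n^2-n$ copies and list price $1/n^2$. Products $1,\dots,n$ have one copy each and list price $1$. There are $n^2$ customers, all with the ranking $0,1,\dots,n$. If everything is offered, then everything is sold, so $W(p)>n$. However, the vector with $y_0^k=1-1/n$ and $y_i^k=1/n^3$ for $i\ge1$ satisfies (1b), the capacities and unit demand, and its cost is less than $2$.*

*Now withdraw product $0$. Summing all the constraints (1b) gives $(n+n^2)\sum_{i\ge1}s_i(y)\ge n^3$, so the bound rises above $n-1$.*

The following theorem shows that such a repair is always possible. For a set $S$ of offered products, let $p|S$ be the pricing obtained from $p$ by withdrawing all the products outside $S$.

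**Theorem 4.2.** *For every pricing $p$ there is a set $S$ of offered products such that*
$$W(p)\le2\,\mathrm{LP}(p|S).$$
*Such a set can be found by solving at most $|I|+1$ linear programs.*

The proof accumulates fractional solutions in steps, in the manner of fractional packing algorithms such as that of Garg and Könemann [11]. A product is withdrawn as soon as its accumulated sales reach its capacity.

---

**Algorithm 1** Successive withdrawal

Set $\bar y=0$ and $\tau=0$. While $\tau<2$ do

Step 1. Let $S$ be the set of offered products with $s_i(\bar y)<c_i$.

Step 2. Let $y$ be an optimal solution of (1) for the pricing $p|S$.

Step 3. Let $\theta$ be the largest number in $[0,2-\tau]$ such that $s_i(\bar y+\theta y)\le c_i$ for all $i$. Update $\bar y:=\bar y+\theta y$ and $\tau:=\tau+\theta$.

---

*Proof of Theorem 4.2.* The vector $y$ of Step 2 vanishes outside $S$. Hence every iteration except possibly the last fills the capacity of a new product, and there are at most $|I|+1$ iterations. Let $\lambda$ be the largest value $\mathrm{LP}(p|S)$ encountered. In what follows, sums over $i$ range over the products offered by $p$, and $A^k=A^k(p)$. The steps $\theta$ add up to $2$, so the final vector satisfies
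$$\sum_ip_is_i(\bar y)\le2\lambda,\qquad s_i(\bar y)\le c_i\quad\forall i. \tag{4}$$

Let $R=\{i:s_i(\bar y)=c_i\}$ and $K'=\{k:A^k\not\subseteq R\}$. For $k\in K'$, let $f(k)$ be the best product of $k$ in $A^k\setminus R$. This product belonged to $S$ in every iteration, so every vector $y$ satisfied constraint (1b) for the pair $(k,f(k))$. Adding these inequalities with weights $\theta$ gives
$$\sum_{j\in A^k:\,j\preceq_k f(k)}\bar y_j^k\ \ge\ 2-\frac{s_{f(k)}(\bar y)}{c_{f(k)}}\ \ge\ 1\qquad\forall k\in K'. \tag{5}$$

Let $Q$ be the set of vectors $x\ge0$ such that:

- $x$ is supported on the pairs $(k,j)$ with $k\in K'$, $j\in A^k$ and $j\preceq_kf(k)$;
- $\sum_jx_j^k=1$ for all $k\in K'$;
- $s_i(x)\le c_i$ for all $i$.

By (4) and (5), we can decrease entries of $\bar y$ to obtain a point $\bar x\in Q$. Since $Q$ is a transportation polytope with integer data, it contains an integer point $x$ with
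$$\sum_{i\notin R}p_is_i(x)\le\sum_{i\notin R}p_is_i(\bar x)\le\sum_{i\notin R}p_is_i(\bar y).$$
This point is an $R$-complete assignment. Proposition 2.3 and (4) yield
$$W(p)\le\sum_{i\in R}p_ic_i+\sum_{i\notin R}p_is_i(\bar y)=\sum_ip_is_i(\bar y)\le2\lambda.\qquad\square$$

*Proof of Theorem 1.1(a).* Apply Theorem 4.2 to an optimal pessimistic pricing. Together with Proposition 3.1, it gives $W^*\le2z^*$. If $\hat p$ is the pricing of an optimal solution of (PCM), then $z^*=\mathrm{LP}(\hat p)\le W(\hat p)\le W^*$. The statement about orders follows from Proposition 2.2. $\square$

The solver need not reach optimality for the result to be useful. Every feasible solution of (PCM) guarantees its objective value in every order, and twice any upper bound on $z^*$ is an upper bound on $W^*$.

The guarantee also holds when preferences depend on prices.

**Corollary 4.3.** *Suppose that each product is either withdrawn or priced from a given finite menu, and that each customer strictly ranks the product–price pairs that he accepts. This includes surplus-maximizing customers with a fixed tie-breaking order. Then the pessimistic problem has a compact formulation with ratio 2.*

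*Proof.* A pricing induces a ranking of products for each customer, and withdrawals do not change the order of the remaining products. Hence Propositions 2.2 and 2.3 and Theorem 4.2 apply unchanged. Let $b_i^m$ be the menu prices and $B$ the largest one. In (PCM), use a variable $\alpha_i^{km}\le b_i^mv_i^m$ for each pair $(i,m)$ accepted by $k$, sum over $m$ as well in (3a) and (3d), and replace (3e) by
$$\pi_i+\sum_{(j,m'):\,(i,m)\preceq_k(j,m')}\alpha_j^{km'}\le2B-(2B-b_i^m)v_i^m .$$
The proof of Proposition 3.1 then applies with pairs in place of products. $\square$

## 5 A matching lower bound for all compact formulations

In this section we prove the following result, from which Theorem 1.1(b) follows.

**Theorem 5.1.** *For every fixed integer $L\ge2$, there is a polynomial-time algorithm that transforms a 3-CNF formula $\varphi$ into a CRPP instance such that $W^*\le1+4/L$ if $\varphi$ is satisfiable and $W^*\ge2-2/L$ if it is not.*

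The instance is a tree of markets. Each internal market has one product with many copies, its *pool*, and many single-copy products, its *keys*. The pool is worth as much as all the keys together, and it has more customers than copies.

If $\varphi$ is unsatisfiable, the excess customers force the sale of almost all the keys, which nearly doubles the revenue. If $\varphi$ is satisfiable, selling a few keys lets the excess customers pass to the pools of any lower level. The company can prevent this only by withdrawing almost all the pools below the market, so it obtains the double revenue in only a small part of the tree.

### 5.1 Keys and tests

A *key system* consists of a set $H$ of keys, a set $E$ of tests and, for each test, a list of subsets of $H$ called its *views*. A set $R\subseteq H$ *opens* a test if it contains one of its views.

We use the following consequence of the PCP theorem [2] and the parallel repetition theorem [15]. For every $\xi>0$ there are an integer $q$ and a polynomial-time algorithm that maps $\varphi$ to a bipartite multigraph with a nonempty relation $C_e\subseteq\{1,\dots,q\}^2$ on each edge $e$. If $\varphi$ is satisfiable, some labeling of the vertices satisfies all the edges. Otherwise no labeling satisfies more than a fraction $\xi$ of them. Adding unused labels preserves both properties.

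**Proposition 5.2.** *For every integer $L\ge2$ and every $\eta\in(0,1)$, there are an integer $\Lambda\ge2$ and a polynomial-time algorithm that maps $\varphi$ to a key system with exactly $\Lambda$ views per test, such that:*

*(i) if $\varphi$ is satisfiable, some set of at most $|H|/L$ keys opens all the tests;*

*(ii) otherwise, every set of at most $(1-1/L)|H|$ keys opens at most $\eta|E|$ tests.*

*Proof.* Put $D=4L^2/\eta$ and $\xi=\eta/(2D^2)$. Take the graph above with $q$ a multiple of $L$, and let $r=q/L$. The tests are the edges.

Let $\Omega$ be the set of triples $(e,w,a)$, where $w$ is an endpoint of the edge $e$ and $a$ is a label. We say that this triple *points to* $(w,a)$. Let $H=\Omega^r$, and let $H(w,a)$ be the set of tuples with at least one coordinate pointing to $(w,a)$. The views of $e=ww'$ are the sets $H(w,a)\cup H(w',a')$ with $(a,a')\in C_e$. We repeat views so that each test has $\Lambda=q^2$ of them.

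If the labeling $a(\cdot)$ satisfies every edge, then $\bigcup_wH(w,a(w))$ opens every test. A fraction $1/q$ of $\Omega$ points to the pairs $(w,a(w))$, so this union contains at most a fraction $r/q=1/L$ of $H$. This proves (i).

For (ii), let $|R|\le(1-1/L)|H|$ and $\Gamma_w=\{a:H(w,a)\subseteq R\}$. Let $\beta$ be the fraction of $\Omega$ that points to pairs $(w,a)$ with $a\in\Gamma_w$. A tuple outside $R$ has no such coordinate, so
$$1/L\le(1-\beta)^r\le \exp(-\beta r).$$
The average of $|\Gamma_w|$ over a random endpoint of a random edge is therefore $\beta q\le L\ln L\le L^2$.

We finish with the usual argument for covering versions of label cover (see, e.g., Kortsarz [14]). By Markov's inequality, at most a fraction $2L^2/D=\eta/2$ of the edges have an endpoint with $|\Gamma_w|>D$. Label each vertex independently and uniformly from $\Gamma_w$, or arbitrarily if this set is empty. Each of the remaining opened edges is satisfied with probability at least $1/D^2$. These edges thus form at most a fraction $\xi D^2=\eta/2$ of $E$. $\square$

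### 5.2 Construction of the instance

*Parameters.* Set $a_L=L^2$. For $j=L-1,\dots,1$, apply Proposition 5.2 with
$$\eta_j=\frac1{2La_{j+1}}$$
to obtain a key system $(H_j,E_j)$ with $\Lambda_j$ views per test, and set $a_j=\Lambda_ja_{j+1}-1$. The integers $a_1\ge\dots\ge a_L=L^2$ depend only on $L$. Repeating all the tests equally often preserves (i) and (ii), so we assume that $|E_j|$ is a multiple of $a_{j+1}\cdots a_L$.

*Tree.* Take a rooted tree with levels $1,\dots,L$, in which a node $t$ of level $j<L$ has one child $t_e$ for each $e\in E_j$. Level $j$ has $N_j$ nodes, where $N_1=1$ and $N_{j+1}=N_j|E_j|$. A node $t$ of level $j$ has *weight* $\omega_t=1/(LN_j)$. Thus every level has weight $1/L$, and the descendants of $t$ at any one lower level have total weight $\omega_t$. Let
$$g=3N_L\max_j|H_j|.$$

*Products.* A node $t$ of level $j$ has a pool $P_t$ with $a_jg/N_j$ copies. Its list price is chosen so that all the copies together are worth $\omega_t$. If $j<L$, the node also has its own single-copy product for each key in $H_j$, with list price $\omega_t/|H_j|$. We identify these products with $H_j$.

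*Customers.* A leaf $t$ has as many customers as $P_t$ has copies, and they accept only $P_t$. A node $t$ of level $j<L$ has, for every test $e\in E_j$ and each of its $\Lambda_j$ views $V$, a group of
$$\mu_j=a_{j+1}\,g/N_{j+1}$$
customers. Their ranking consists of four consecutive blocks, each in arbitrary internal order:

1. the pool $P_t$;
2. the keys of $t$ in $V$;
3. the pools of all the nodes of the subtree rooted at $t_e$;
4. the other keys of $t$.

For fixed $L$, the instance has polynomial size. We will use two counting facts about a node $t$ of level $j<L$.

**(F1)** The node has $|E_j|\Lambda_j\mu_j=(a_j+1)g/N_j$ customers. This exceeds the capacity of $P_t$ by $g/N_j$.

**(F2)** For $l>j$, the pools of level $l$ in the subtree rooted at $t_e$ have total capacity $a_lg/N_{j+1}\le\mu_j$.

### 5.3 Analysis of the instance

**Proposition 5.3.** *If $\varphi$ is unsatisfiable, then $W^*\ge2-2/L$.*

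*Proof.* Offer all the products at their list prices and take any feasible allocation. Each pool is the first choice of at least as many customers as it has copies, so it sells out. The pools thus earn $1$.

Let $t$ be a node of level $j<L$ and let $R$ be the set of its sold keys. Suppose that $|R|\le(1-1/L)|H_j|$. Then some key of $t$ is unsold. Since the customers of $t$ accept all its keys, each of them receives a product.

By (F1), at least $g/N_j$ of these customers do not receive $P_t$. At most $|H_j|$ of them receive a key, and the others receive a pool from their third block. A customer can receive such a pool only if his view is contained in $R$, and in that case $R$ opens his test. By Proposition 5.2(ii) and (F2), the pools in the subtrees of the opened tests have total capacity at most
$$\eta_j|E_j|\cdot L\mu_j=\eta_jLa_{j+1}\frac g{N_j}=\frac g{2N_j}.$$
Hence $g/(2N_j)\le|H_j|$, which contradicts the choice of $g$.

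So the keys of every internal node $t$ earn at least $(1-1/L)\omega_t$. The internal nodes have total weight $1-1/L$, and the revenue is at least $1+(1-1/L)^2\ge2-2/L$. $\square$

**Proposition 5.4.** *If $\varphi$ is satisfiable, then $W^*\le1+4/L$.*

*Proof.* Fix a pricing $p$. We may assume that every offered product has its list price. Call a node *active* if its pool is offered. An active node of level $j$ is *protected* if, for some $l>j$, at least a fraction $1/L$ of its descendants of level $l$ are active. The other active nodes, including the active leaves, are *exposed*.

*Step 1: the exposed nodes have weight at most $2/L$.* Consider the exposed nodes that have no exposed proper ancestor. Their subtrees are disjoint, and each of these nodes weighs as much as the leaves of its subtree. Their total weight is therefore at most $1/L$. Every other exposed node is an active proper descendant of one of them. By definition, the active proper descendants of an exposed node $t$ have weight at most $(L-1)\omega_t/L\le\omega_t$. The bound follows.

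*Step 2: reserving pools.* We process the protected nodes from the deepest level up to the root. For a protected node $t$ of level $j$, fix a level $l$ that witnesses its protection. We let $t$ *reserve* exactly a fraction $1/a_l$ of its $N_l/N_j$ descendants of level $l$, chosen among those that are active and not yet reserved. This is an integer number of nodes, because $a_l$ divides $|E_j|$.

To see that the choice is possible, note that any earlier reservation among these nodes was made by a descendant of $t$ at one of the levels $j+1,\dots,l-1$. Each of those levels accounts for a fraction of at most $1/a_l\le1/L^2$. The fraction that is active and still free is therefore at least
$$\frac1L-\frac{L-2}{L^2}\ge\frac1{a_l}.$$

The pools of the nodes reserved by $t$ have total capacity
$$\frac{N_l}{N_ja_l}\cdot\frac{a_lg}{N_l}=\frac g{N_j}. \tag{6}$$
When the process ends, at most a fraction $(L-1)/L^2$ of each level is reserved. So the reserved nodes have weight at most $1/L$.

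*Step 3: the assignment.* Call a node *good* if it is protected and not reserved. Let $R_j\subseteq H_j$ be the set given by Proposition 5.2(i). Let $R$ consist of the offered products among the following:

- all the pools;
- all the keys of the nodes that are not good;
- the keys in $R_j$ of each good node of level $j$.

The customers of a node that is not good can only afford products in $R$. We leave them unassigned.

Now let $t$ be a good node of level $j$. For each test $e\in E_j$, choose a view contained in $R_j$. Use the customers of that view to fill the pools reserved by $t$ in the subtree of $t_e$. There are enough such customers by (F2). By (6) and (F1), the remaining customers of $t$ exactly fill $P_t$, and we assign them to it.

No node is reserved twice and no good node is reserved, so all capacities are respected. A customer of $t$ assigned to $P_t$ has his first choice. For a customer assigned to a reserved pool, every offered product in his first three blocks belongs to $R$. The assignment is therefore $R$-complete, and it sells nothing outside $R$. Proposition 2.3 gives $W(p)\le\sum_{i\in R}p_ic_i$.

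An inactive node contributes at most $\omega_t$ to this sum, and a good node contributes at most $(1+1/L)\omega_t$. Every other node is exposed or reserved and contributes at most $2\omega_t$. By Steps 1 and 2,
$$W(p)\le1+\frac1L+\frac2L+\frac1L=1+\frac4L.\qquad\square$$

Propositions 5.3 and 5.4 prove Theorem 5.1.

*Proof of Theorem 1.1(b).* Suppose that a compact formulation has a constant ratio $\rho<2$, which we may take to be rational. Choose $L$ such that
$$T:=\frac{2-2/L}{\rho}>1+\frac4L,$$
and apply the formulation to the instance of Theorem 5.1. If $\varphi$ is unsatisfiable, its optimal value is at least $W^*/\rho\ge T$. If $\varphi$ is satisfiable, its optimal value is at most $W^*<T$.

So $\varphi$ is unsatisfiable if and only if a MILP constructed in polynomial time has a feasible solution of value at least $T$. Feasibility of mixed-integer linear systems is in NP (see Schrijver [17]). Hence unsatisfiability is in NP, and NP = coNP. $\square$

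This proof uses linearity only through membership in NP. It therefore applies to any method that supports its revenue guarantees with polynomial-size certificates that can be checked in polynomial time.

## 6 Conclusions

We have addressed the pessimistic version of the CRPP proposed in [8]. The single-level formulation (PCM), whose only integer variables are the prices, certifies at least half of the optimal worst-case revenue in every instance. Unless NP = coNP, no compact formulation certifies a larger constant fraction. The problem itself is $\Sigma_2^p$-complete already with unit capacities, where its optimistic counterpart is a matching problem.

Two theoretical questions remain. First, Theorem 1.1(b) concerns the value that a formulation certifies. For algorithms that only have to return good prices and may solve polynomially many MILPs, our results place the best ratio between $1+\delta$ and $2$, assuming $\Sigma_2^p\ne\mathrm P^{\mathrm{NP}}$. Second, the construction of Section 5 uses large capacities and long lists, so a better ratio may be possible when either is bounded.

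We have not carried out a computational study. The behavior of (PCM) on the instances of [8], and the effect of adding the valid inequalities of that paper to relaxation (1), remain to be measured.
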